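# A trust-region LP-Newton method for piecewise smooth equations under Hölder metric subregularity of arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study piecewise smooth equations over a polyhedral set, with possibly nonisolated solutions. Becher, Fernández and Ramos proved superlinear convergence of a trust-region LP-Newton method under Hölder metric subregularity of order $q$. For selection mappings with Lipschitz derivatives they need $q>1/2$, and they impose two structural conditions on the selections. We describe a method that needs neither condition and reaches every $q\in(0,1]$. In exchange, it uses higher derivatives of all selections and a search over polynomial models.

If the selections are $C^\infty$ and the model degree is at least $3/q$, then from every point near the solution the residual is at least squared at each iteration. All subproblems are linear programs, except for a number of searches bounded independently of the starting point and of the accuracy. For analytic selections this applies at every solution, once the degree is large enough. If the Taylor remainders have order $\nu$ with $q\nu>1$ and the trust-region parameter is small enough, one search per iteration gives Q-order $q\nu$. No deterministic method has a comparable uniform guarantee when $q\nu<1$, or when $q<1$ and only active selections are accessible. From any starting point, all limit points are B-stationary.

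**Keywords:** piecewise smooth equations, LP-Newton method, Hölder metric subregularity, quadratic convergence, deflation

## 1 Introduction

Complementarity systems, variational inequalities and Karush-Kuhn-Tucker systems can be written as

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is polyhedral and $F:\mathbb R^n\to\mathbb R^m$ is a continuous selection of smooth mappings $F^1,\dots,F^p$. Let $Z$ be the solution set, assumed nonempty. Newton's method faces two obstacles here: $F$ need not be differentiable, and solutions need not be isolated.

The usual substitute for nonsingularity is an estimate $\operatorname{dist}(x,Z)\le\omega\|F(x)\|^q$ near a solution $\bar x$. For $q=1$, the LP-Newton method of Facchinei, Fischer and Herrich [7] converges quadratically under additional conditions on the pieces. Error bounds for the individual pieces are used for this purpose in [11, 14], and a uniform semismoothness condition along $Z$ is used in [6]. For $q<1$ the estimate is called Hölder metric subregularity. It has been applied to Levenberg-Marquardt methods [1] and to proximal Newton-like methods [16]. For analytic data it always holds with some $q>0$, but this exponent may be small.

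The closest work to ours is that of Becher, Fernández and Ramos [3]. Besides subregularity and $\alpha$-Hölder continuity of the derivatives of the selections, they assume:

- **(P)** $\|F(x)\|\le\|F^i(x)\|$ for all $i$ and all $x\in\Omega$;
- **(A)** the same selections are active at all solutions near $\bar x$.

Their Theorems 4.4 and 4.6 give superlinear convergence, of order at most $q(1+\alpha)$, and require $q(1+\alpha)>1$. Thus $q\le1/2$ is excluded when $\alpha=1$. Their Theorem 3.5 shows under (P) that limit points are Clarke stationary. For other global results, see [10], where an escape procedure leads to B-stationary points, and [15], which obtains Clarke stationarity for general continuous selections.

Degenerate problems have also been treated with higher derivatives. Tensor methods and regularized Taylor models are described in [20, 5]. Gebken and Ulbrich [12] obtain R-superlinear convergence for lower-$C^2$ functions with polynomial growth at an isolated minimizer, solving polynomial subproblems at every iteration. Deflation restores quadratic convergence for singular polynomial systems [17, 13]. These results do not cover general continuous selections with nonisolated zeros.

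In this paper we remove (P) and (A), and we remove the lower bound on $q$ when the selections are smooth enough. The main result is Theorem 4.4. For $C^\infty$ selections, any $q\in(0,1]$ and model degree $s\ge3/q$, the method reaches accuracy $\epsilon$ with $O(\log\log(1/\epsilon))$ linear programs and $O(1)$ polynomial searches, uniformly over a neighborhood of $\bar x$. Theorem 4.2 treats finite smoothness. The method needs access to inactive selections, and its constants are large, so the results are theoretical.

Two arguments carry the analysis. First, the residual need not be a max-min combination of its pieces, as it would be if they were affine [19]. We work instead with the connected components of a set that stays away from the graphs of their Taylor polynomials. Second, we prove an estimate for deflation that is uniform in the base point, and use it to count the iterations at which deflation can fail.

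Section 2 contains definitions and the deflated LP-Newton step. Section 3 states the complete method and proves global convergence. Section 4 gives the local analysis, Section 5 an example and two lower bounds, and Section 6 some final remarks.

## 2 Basic definitions and preliminary considerations

All norms are $\ell_\infty$ norms, and $\mathbb B(x,t)$ is the closed ball of center $x$ and radius $t$. We write $\Omega=\{x\mid a_i(x)\le0,\ i=1,\dots,M\}$ with $a_i$ affine. A sequence $\{\alpha_k\}$ tends to zero with Q-order $\kappa>1$ if $\alpha_k\to0$ and $\alpha_{k+1}=O(\alpha_k^\kappa)$.

The mapping $F$ is continuous, and $F(x)\in\{F^1(x),\dots,F^p(x)\}$ for every $x$. The selection $F^i$ is *active* at $x$ if $F^i(x)=F(x)$. We fix an integer $s\ge1$ and assume throughout that the selections are $C^s$. Then $F$ is locally Lipschitz and directionally differentiable [9, Lemma 4.6.1].

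Put $f(x):=\|F(x)\|$. Let $h_1,\dots,h_N$ be the components of the mappings $\pm F^1,\dots,\pm F^p$, without repetition. Then

$$f(x)\in\{h_1(x),\dots,h_N(x)\}\quad\text{for all }x. \tag{2}$$

We denote by $P_j(x;d)$ the Taylor polynomial of degree $s$ of $h_j$ at $x$, evaluated at the increment $d$.

Let $W\subset\mathbb R^n\times\mathbb R$ be a compact set of pairs $(d,\gamma)$ defined by polynomial inequalities. A *test set* of $W$ consists of one minimizer of $\gamma$ from each connected component of $W$. The number of components is bounded in terms of $n$ and the number and degrees of the inequalities. A test set can be computed from their coefficients by cylindrical algebraic decomposition; see [2] for both facts. By a *search* we mean computing a test set and evaluating $f(x+d)$ at its members.

The fast step of our method requires $C^\infty$ selections. It builds a system $H=0$ with independent gradients and applies Newton steps to it. Adjoining Jacobian minors is the classical deflation device [13], and recognizing zeros by a power of the residual follows [8]. We write $|H|$ for the number of components of $H$.

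**Algorithm 1** (Deflated LP-Newton step at $x\in\Omega\setminus Z$)

Set $\xi:=f(x)^{1/(2s)}$ and $J:=\lceil\log_2s\rceil$.

1. Let $\mathcal C$ list those functions $g$ among $a_1,\dots,a_M,h_1,\dots,h_N$, in this order, with $|g(x)|\le\xi$. Let $H$ be empty.
2. Perform $(n+1)s$ rounds of the following two operations.
   - (a) While there is $g\in\mathcal C$ such that the Jacobian of $(H,g)$ at $x$ has a minor of order $|H|+1$ with absolute value greater than $\xi$, append the first such $g$ to $H$.
   - (b) For every $g$ currently in $\mathcal C$, append to $\mathcal C$ the minors of order $|H|+1$ of the Jacobian of $(H,g)$, regarded as functions on $\mathbb R^n$.
3. Set $y^0:=x$. For $i=0,\dots,J-1$, set $y^{i+1}:=y^i+d$, where $d$ solves the linear program
$$\text{minimize }\|d\|\quad\text{subject to}\quad H(y^i)+H'(y^i)d=0,\quad y^i+d\in\Omega. \tag{3}$$
Return $y^J$, or report failure if one of these programs is infeasible.

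Always $|H|\le n$. Let $\mathcal G_0:=\{a_1,\dots,a_M,h_1,\dots,h_N\}$, and obtain $\mathcal G_{l+1}$ by adding to $\mathcal G_l$ all minors of the Jacobians of tuples of at most $n$ of its members. Every function that Algorithm 1 lists or tests belongs to $\mathcal G:=\mathcal G_{(n+1)s}$. This set does not depend on $x$, and its cardinality is bounded in terms of $n,M,N,s$.

**Definition 2.1.** A point $\bar x\in\Omega$ is *stationary of order $s$* if $f(y)\ge f(\bar x)-o(\|y-\bar x\|^s)$ as $y\to\bar x$ in $\Omega$.

Such a point is B-stationary, that is, $f'(\bar x;v)\ge0$ for all $v$ tangent to $\Omega$ at $\bar x$. In particular it is Clarke stationary.

## 3 Global convergence

Fix $\varrho>0$ and a rational number $\nu>1$. For $x\in\Omega\setminus Z$ and $t,\varepsilon>0$, define

$$W_0(x):=\left\{(d,\gamma)\ \middle|\ \begin{array}{l}x+d\in\Omega,\quad 0\le\gamma\le f(x)/2,\quad \|d\|^\nu\le\varrho\gamma,\\ |P_j(x;d)-\gamma|\ge\gamma/(4N)\ \text{ for all }j\end{array}\right\},$$

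$$W(x;t,\varepsilon):=\left\{(d,\gamma)\ \middle|\ \begin{array}{l}x+d\in\Omega,\quad 0\le\gamma\le f(x),\quad \|d\|\le t,\\ |P_j(x;d)-\gamma|\ge\varepsilon\ \text{ for all }j\end{array}\right\}.$$

Both sets are compact and can be described by polynomial inequalities. Their test sets have cardinality bounded in terms of $n,M,N,s,\nu$. In $W_0(x)$ the trust-region radius is tied to the variable $\gamma$, as in the subproblems of [7, 3].

**Algorithm 2** (Globalized method)

Choose $x^0\in\Omega$ and set $k:=0$.

1. Set $r_k:=f(x^k)$. If $r_k=0$, stop.
2. *(Optional; for $C^\infty$ selections.)* Run Algorithm 1 at $x^k$. If it returns $y$ with
$$f(y)\le\min\{r_k/2,\ r_k^2\}\quad\text{and}\quad\|y-x^k\|\le r_k^{2/s}, \tag{4}$$
set $d^k:=y-x^k$ and go to Step 5.
3. Compute a test set of $W_0(x^k)$. If some of its members satisfy $f(x^k+d)\le\gamma$, choose one of these with least $\gamma$, set $d^k:=d$ and go to Step 5.
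4. Compute test sets of $W(x^k;2^{-i},2^{-l})$ for $0\le i,l\le k$. Let $d^k$ minimize $f(x^k+d)$ among $d=0$ and the vectors $d$ occurring in these sets.
5. Set $x^{k+1}:=x^k+d^k$, increase $k$ by one, and go to Step 1.

Every iteration is finite, and $\{r_k\}$ is nonincreasing. A step accepted in Step 2 or 3 at least halves the residual. The method is never told where each selection is active. The next lemma explains why this is unnecessary.

**Lemma 3.1.** *Suppose that $f(x+d)\ne\gamma$ for all $(d,\gamma)\in W$, and that $f(x+d^*)<\gamma^*$ for some $(d^*,\gamma^*)\in W$. Then every test set of $W$ contains a pair with $f(x+d)<\gamma\le\gamma^*$.*

*Proof.* The continuous function $f(x+d)-\gamma$ has no zero on the component containing $(d^*,\gamma^*)$, so it is negative there. Take the member of the test set in that component. □

We will twice use the fact that $N$ open intervals of length $\ell$ cannot cover a closed interval of length $N\ell$.

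**Proposition 3.2.** *Suppose that $|h_j(x+d)-P_j(x;d)|<\varepsilon$ for all $j$ and all $\|d\|\le t$. Let $y\in\Omega\cap\mathbb B(x,t)$ satisfy $f(y)+(2N+1)\varepsilon\le f(x)$. Then every test set of $W(x;t,\varepsilon)$ contains a pair with $f(x+d)<f(y)+(2N+1)\varepsilon$.*

*Proof.* On $W(x;t,\varepsilon)$ we have $h_j(x+d)\ne\gamma$ for all $j$, and hence $f(x+d)\ne\gamma$ by (2). The interval $[f(y)+\varepsilon,\ f(y)+(2N+1)\varepsilon]$ contains a number $\gamma^*$ at distance at least $\varepsilon$ from each of the $N$ numbers $P_j(x;y-x)$. Apply Lemma 3.1 to $(y-x,\gamma^*)$. □

**Theorem 3.3.** *For every $x^0\in\Omega$, Algorithm 2 either stops at a solution or generates an infinite sequence whose limit points are all stationary of order $s$.*

*Proof.* Let $\bar x$ be a limit point, so that $r_k\downarrow f(\bar x)$. If $f(\bar x)=0$, the claim is clear. Otherwise the residual is halved only finitely often, and Step 4 is executed for all large $k$.

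Suppose that $\bar x$ is not stationary of order $s$. Then there are $c>0$ and points $y\in\Omega\setminus\{\bar x\}$, arbitrarily close to $\bar x$, with $f(y)\le f(\bar x)-c\|y-\bar x\|^s$. Put $c':=c\,4^{-s}/(2N+2)$. For such a $y$, choose powers $t,\varepsilon$ of $1/2$ with

$$t/4<\|y-\bar x\|\le t/2,\qquad c't^s/2<\varepsilon\le c't^s.$$

Then $f(y)\le f(\bar x)-(2N+2)\varepsilon$.

The Taylor remainders are $o(t^s)$ uniformly for $x\in\mathbb B(\bar x,1)$ and $\|d\|\le t$. We can therefore fix $y$ so close to $\bar x$ that they are smaller than $\varepsilon$. For large $k$ with $\|x^k-\bar x\|\le t/2$, Step 4 examines the pair $(t,\varepsilon)$, and Proposition 3.2 gives $r_{k+1}<f(\bar x)-\varepsilon$. This is a contradiction. □

## 4 From global to local convergence

Let $\bar x\in Z$ and $\varepsilon_0>0$. Put $U:=\Omega\cap\mathbb B(\bar x,\varepsilon_0)$, and let $L$ be a Lipschitz constant of $f$ on $U$.

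**Assumption 1.** *There are $\omega>0$ and $q\in(0,1]$ such that $\operatorname{dist}(x,Z)\le\omega f(x)^q$ for all $x\in U$.*

**Assumption 2.** *There is $K\ge0$ such that $|h_j(y)-P_j(x;y-x)|\le K\|y-x\|^\nu$ for all $j$, all $x\in U\setminus Z$ and all $y\in U$.*

For $s=1$ and $\nu=1+\alpha$, these are Assumptions 2 and 3 of [3]. If the derivatives of order $s$ are $\alpha$-Hölder continuous, Assumption 2 holds with $\nu=s+\alpha$. For smaller $\nu$, it holds with arbitrarily small $K$ after reducing $\varepsilon_0$.

**Proposition 4.1.** *Let Assumptions 1 and 2 hold, with $q\nu>1$ and $4NK\varrho<1$. There is $r_*>0$, depending only on $\varepsilon_0,\omega,q,\nu,\varrho$, with the following property. If $x\in\Omega\cap\mathbb B(\bar x,\varepsilon_0/2)$ and $0<f(x)\le r_*$, then Step 3 at $x$ accepts a step $d$, and*

$$f(x+d)\le\frac2\varrho\operatorname{dist}(x,Z)^\nu,\qquad\|d\|\le2\operatorname{dist}(x,Z). \tag{5}$$

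*Proof.* Choose $r_*$ such that

$$(\varrho r_*/2)^{1/\nu}\le\varepsilon_0/2,\qquad 4\omega^\nu r_*^{q\nu-1}\le\varrho.$$

Let $(d,\gamma)\in W_0(x)$. The first inequality gives $x+d\in U$. If $\gamma>0$, then

$$|h_j(x+d)-P_j(x;d)|\le K\varrho\gamma<\gamma/(4N)\quad\text{for all }j,$$

so $f(x+d)\ne\gamma$ by (2). If $\gamma=0$, then $d=0$, and again $f(x+d)\ne\gamma$.

Let $z$ be a solution nearest to $x$, and put $\gamma_0:=\|z-x\|^\nu/\varrho$. By Assumption 1 and the choice of $r_*$, we have $2\gamma_0\le f(x)/2$. Choose $\gamma^*\in[\gamma_0,2\gamma_0]$ at distance at least $\gamma_0/(2N)$ from all the numbers $P_j(x;z-x)$. Since $\gamma_0/(2N)\ge\gamma^*/(4N)$, the pair $(z-x,\gamma^*)$ lies in $W_0(x)$. Moreover $f(z)=0<\gamma^*$.

By Lemma 3.1, Step 3 accepts a pair with $f(x+d)\le\gamma\le2\gamma_0$. Its step satisfies $\|d\|^\nu\le\varrho\gamma\le2\|z-x\|^\nu$. This proves (5). □

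Steps 2 and 3 do not depend on the counter $k$. The two theorems below therefore also describe the tail of any run that has $\bar x$ as a limit point. When a run is finite, its limit is understood to be its last iterate.

### 4.1 Selections of finite smoothness

**Theorem 4.2.** *Let Assumptions 1 and 2 hold, with $q\nu>1$ and $4NK\varrho<1$, and omit Step 2. There is $\varepsilon_1>0$, depending only on $\varepsilon_0,\omega,q,\nu,\varrho,L$, with the following property. For every $x^0\in\Omega\cap\mathbb B(\bar x,\varepsilon_1)$, Algorithm 2 never executes Step 4 and converges to some $\hat x\in Z$. With $C_0:=\omega(2/\varrho)^q$, every iteration satisfies*

1. $\|F(x^{k+1})\|\le(2\omega^\nu/\varrho)\,\|F(x^k)\|^{q\nu}$;
2. $\operatorname{dist}(x^{k+1},Z)\le C_0\operatorname{dist}(x^k,Z)^{q\nu}$;
3. $\|x^{k+1}-\hat x\|\le4C_0\|x^k-\hat x\|^{q\nu}$.

*Proof.* Choose $\varepsilon_1\le\varepsilon_0/10$ with $L\varepsilon_1\le r_*$ and $C_0\varepsilon_1^{q\nu-1}\le1/2$. Write $\delta_k:=\operatorname{dist}(x^k,Z)$.

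Suppose that $x^k\in\mathbb B(\bar x,\varepsilon_0/2)$, $0<r_k\le r_*$ and $\delta_k\le\varepsilon_1$. Then (5) and Assumption 1 give items 1 and 2. They also give $r_{k+1}\le r_k/2$, $\delta_{k+1}\le\delta_k/2$ and $\|d^k\|\le2\delta_k$. By induction,

$$\|x^{k+1}-\bar x\|\le\|x^0-\bar x\|+4\delta_0\le\varepsilon_0/2,$$

so these estimates hold at every iteration. The steps are summable, the limit $\hat x$ is a solution, and $\delta_k\le\|x^k-\hat x\|\le4\delta_k$. Item 3 now follows from item 2. □

**Remark 1.** The method does not use $q$ or $\omega$ here. Each iteration needs the Taylor polynomials at one point and a bounded number of values of $f$. For $s=1$, each sign pattern of the numbers $P_j-\gamma$ cuts out a convex subset of $W_0(x)$, so the search reduces to convex programs.

With $s=1$ and $\nu=1+\alpha$ rational, we obtain Q-order $q(1+\alpha)$ for all three sequences, without (P) or (A). For comparison, the best Q-order for the distance in [3, Theorem 4.4 and Remark 1] is

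$$q(1+\alpha)\,\frac{1+q(1+\alpha)}{1+\alpha+q},$$

which is smaller when $q<1$.

### 4.2 Infinitely differentiable selections

We now show that Step 2 replaces all but a bounded number of searches. The difficulty is that the system $H$, and its conditioning, depend on a limit point that is not known in advance. The following estimate is uniform in that point.

**Proposition 4.3.** *Let the selections be $C^\infty$, and let $s\ge2$, $c>0$ and $\bar x\in Z$. There is a neighborhood $V$ of $\bar x$ with the following property. Let $x\in V\cap\Omega\setminus Z$, $r:=f(x)$ and $\xi:=r^{1/(2s)}$. Suppose that some point $z$ satisfies $\|z-x\|\le c\xi^6$ and*

$$|g(z)|\notin(r^3,\,2\xi]\quad\text{for all }g\in\mathcal G. \tag{6}$$

*Then Algorithm 1 returns a point $y\in\Omega$ with $f(y)\le\min\{r/2,r^2\}$ and $\|y-x\|\le r^{2/s}$.*

*Proof.* Shrinking $V$ makes $\xi$ as small as we wish. Since $\mathcal G$ is a finite family of $C^\infty$ functions, all constants in the $O(\cdot)$ terms below are independent of $x$ and $z$. Note that $r^2=\xi^{4s}$, $r^3=\xi^{6s}$ and $r^{2/s}=\xi^4$. An empty determinant is taken to be $1$.

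*a) The listed functions are small at $z$.* Every $g$ in the final list $\mathcal C$ satisfies $|g(x)|\le\xi$. For the initial members this is the definition. For the appended minors it holds because the loop in 2(a) has ended. Hence $|g(z)|\le2\xi$, and (6) gives

$$|g(z)|\le\xi^{6s}\quad\text{for all }g\in\mathcal C. \tag{7}$$

In particular, $\|H(x)\|=O(\xi^6)$.

*b) The linear programs are feasible and reduce $H$.* For small $V$, every listed $a_i$ vanishes at $\bar x$. Jacobian minors of affine functions are constants, so the nonzero ones exceed $\xi$ in absolute value. Thus the first round begins by putting into $H$ a maximal subfamily of the listed $a_i$ with independent gradients. Wherever this subfamily vanishes, all listed $a_i$ vanish. The unlisted $a_i$ satisfy $a_i(x)<-\xi$ and remain negative on $\mathbb B(x,\xi^2)$. Consequently, if $H(y^i)+H'(y^i)d=0$ and $y^i+d\in\mathbb B(x,\xi^2)$, then $y^i+d\in\Omega$.

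The matrix $H'(x)$ has a maximal minor of absolute value greater than $\xi$. On $\mathbb B(x,\xi^2)$ this minor has absolute value at least $\xi/2$. By Cramer's rule, the linear equation in (3) has a solution of norm $O(\|H(y^i)\|/\xi)$ when $y^i$ lies in that ball. Also, $\|H(y^{i+1})\|=O(\|y^{i+1}-y^i\|^2)$. Induction on $i$ shows that all the programs are feasible and that

$$\|H(y^i)\|=O(\xi^{2+4\cdot2^i}),\qquad\|y^{i+1}-y^i\|=O(\xi^{1+4\cdot2^i}).$$

Since $2^J\ge s$, the point $y:=y^J$ satisfies

$$\|y-x\|=O(\xi^5),\qquad\|H(y)\|=O(\xi^{4s+2}). \tag{8}$$

*c) The initial members of $\mathcal C$ are small at $y$.* The system $H$ grows in at most $n$ of the $(n+1)s$ rounds. Hence there are $s$ consecutive rounds in which it does not grow. Let $H_*$ be the system during those rounds; it is a subsystem of the final $H$.

Its Jacobian has a maximal minor $D$ with $|D(x)|>\xi$. Split the coordinates into those corresponding to the columns of $D$, denoted by $v$, and the others, denoted by $u$. For each coordinate $u_l$, define a smooth vector field $X_l$ by

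$$X_lg:=\det\frac{\partial(H_*,g)}{\partial(v,u_l)}.$$

Then $X_lH_*=0$, $X_lu_l=D$, and $X_lu_{l'}=0$ for $l'\ne l$.

Let $g$ be an initial member of $\mathcal C$. Up to sign, all functions $X_{l_1}\cdots X_{l_i}g$ with $i\le s$ are in $\mathcal C$ after those $s$ rounds. They therefore satisfy (7).

Put $w:=u(y)-u(z)$, so that $\|w\|=O(\xi^5)$. Let $X:=\sum_lw_lX_l$, and let $\phi$ be the integral curve of $X$ with $\phi(0)=z$. If there are no coordinates $u$, then $X=0$. For $|t|\le2/\xi$ the curve exists and stays within $O(\xi^4)$ of $x$. Along it, $D$ has constant sign and $|D|\ge\xi/2$. Since

$$u(\phi(t))=u(z)+w\int_0^tD(\phi(t'))\,dt',$$

there is $T$ with $|T|\le2/\xi$ such that $y^*:=\phi(T)$ satisfies $u(y^*)=u(y)$. Moreover $H_*(y^*)=H_*(z)$.

We have $|T|\,\|w\|=O(\xi^4)$. Taylor's formula for $g\circ\phi$ and (7) give

$$g(y^*)=\sum_{i=0}^s\frac{T^i}{i!}X^ig(z)+O\big((|T|\,\|w\|)^{s+1}\big)=O(\xi^{6s}+\xi^{4s+4}). \tag{9}$$

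The points $y$ and $y^*$ differ only in $v$. Thus

$$H_*(y)-H_*(z)=A\,\big(v(y)-v(y^*)\big),$$

where $A$ is the mean of $\partial H_*/\partial v$ over the segment joining $y^*$ and $y$. Since $\det A=D(x)+O(\xi^4)$, we have $\|A^{-1}\|=O(1/\xi)$. By (7) and (8), $\|y-y^*\|=O(\xi^{4s+1})$. Together with (9), this gives

$$g(y)=O(\xi^{4s+1}). \tag{10}$$

*d) Conclusion.* By (2), $f(y)=h_j(y)$ for some $j$. Lipschitz continuity and (8) give $|h_j(x)|\le r+O(\xi^5)\le\xi$. Thus $h_j$ is an initial member of $\mathcal C$, and (10) yields $f(y)=O(\xi^{4s+1})$. For small $\xi$ we conclude that $f(y)\le r^2\le r/2$ and $\|y-x\|\le\xi^4$. □

We can now prove the main result.

**Theorem 4.4.** *Let the selections be $C^\infty$, and let Assumption 1 hold at $\bar x\in Z$ with any $q\in(0,1]$. Run Algorithm 2 with Step 2, an integer $s\ge3/q$, $\nu=s$ and any $\varrho>0$. There is $\varepsilon_2>0$ such that, for every $x^0\in\Omega\cap\mathbb B(\bar x,\varepsilon_2)$:*

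1. *Step 4 is never executed, the iterates converge to some $\hat x\in Z$, and $\|F(x^{k+1})\|\le\|F(x^k)\|^2$ at every iteration.*
2. *Step 3 is executed at most $|\mathcal G|\lceil\log_2(8s)\rceil$ times. This number is bounded in terms of $n,M,N,s$ alone.*
3. *If the run is infinite, the system $H$ is eventually fixed, and the successive points produced by the linear programs (3) converge Q-quadratically to $\hat x$.*

*In particular, for $0<\epsilon<1/e$, a point with $\|F(x)\|\le\epsilon$ is found with at most $\lceil\log_2s\rceil\lceil\log_2\ln(1/\epsilon)\rceil$ linear programs and the number of searches in item 2.*

*Proof.* *Item 1.* The Taylor remainders are $O(\|d\|^{s+1})$. After reducing $\varepsilon_0$, Assumption 2 therefore holds with $4NK\varrho<1$. Suppose that $x^k\in\mathbb B(\bar x,\varepsilon_0/2)$ and that $r_k$ is small. If Step 3 is executed, Proposition 4.1 gives

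$$r_{k+1}\le(2\omega^s/\varrho)\,r_k^{qs},\qquad\|d^k\|\le2\omega r_k^q. \tag{11}$$

Since $qs\ge3$, both (4) and (11) imply

$$r_{k+1}\le r_k^2,\qquad\|d^k\|\le r_k^{2/s}. \tag{12}$$

Take $\varepsilon_2$ so small that $r_0^{2/s}\le1/2$ and $r_0\le1/e$. As long as (12) holds, the total length of the steps is at most $2r_0^{2/s}$. After reducing $\varepsilon_2$ further, induction shows that (12) holds at every iteration. It also shows that all iterates lie in $\mathbb B(\bar x,\varepsilon_0/2)$ and in the neighborhood $V$ of Proposition 4.3 for $c:=2\omega+2$. The iterates thus converge to some $\hat x\in Z$, and

$$\|x^k-\hat x\|\le2r_k^{2/s}. \tag{13}$$

*Item 2.* Put $\xi_k:=r_k^{1/(2s)}$, and suppose that Step 3 is executed at iteration $k$. By (11), (12) and (13),

$$\|x^k-\hat x\|\le2\omega r_k^q+2r_{k+1}^{2/s}\le2\omega\xi_k^6+2\xi_k^8\le c\,\xi_k^6.$$

Step 2 has failed, so Proposition 4.3 shows that (6) is violated for $z=\hat x$. Hence some $g\in\mathcal G$ satisfies

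$$r_k^3<|g(\hat x)|\le2r_k^{1/(2s)}. \tag{14}$$

Suppose that the same $g$ satisfies (14) at iterations $k<k'$. Using $r_k\le1/2$ and (12), we get

$$r_k^4\le\tfrac12r_k^3<r_{k'}^{1/(2s)}\le r_k^{2^{k'-k}/(2s)}.$$

Thus $2^{k'-k}<8s$. Each $g\in\mathcal G$ therefore accounts for at most $\lceil\log_2(8s)\rceil$ iterations.

*Item 3.* By (13), $g(x^k)-g(\hat x)=O(\xi_k^4)$ for all $g\in\mathcal G$. For large $k$, it follows that $|g(x^k)|\le\xi_k$ if and only if $g(\hat x)=0$. All decisions in Steps 1 and 2 of Algorithm 1 are then independent of $k$. The resulting system satisfies $H(\hat x)=0$, and $H'(\hat x)$ has full row rank.

By item 2, the tail of the run consists of steps (3) for this system. Number their successive points $y^i$. As in part b) of the preceding proof, now with a minor bounded away from zero,

$$\|y^{i+1}-y^i\|=O(\|H(y^i)\|),\qquad\|H(y^{i+1})\|=O(\|H(y^i)\|^2).$$

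Summing the later steps gives

$$\|y^{i+1}-\hat x\|=O(\|H(y^{i+1})\|)=O(\|y^i-\hat x\|^2).$$

Finally, $r_k\le\exp(-2^k)$, and each iteration solves at most $J$ linear programs. This gives the stated count. □

**Corollary 4.5.** *Let the selections be real analytic, and let $\bar x$ be any solution of (1). Then the conclusions of Theorem 4.4 hold at $\bar x$ for every sufficiently large $s$, with $\nu=s$.*

*Proof.* Partition the compact set $U$ according to the signs of the functions $h_i-h_j$. Each part has finitely many connected components, and these are semianalytic [4, Section 2]. On one component, the relatively closed sets $\{f=h_j\}$ form a cover and are pairwise equal or disjoint. Hence $f$ coincides there with a single $h_j$.

It follows that $f$ and $\operatorname{dist}(\cdot,Z\cap U)$ are continuous subanalytic functions on $U$ with the same zeros. By the Łojasiewicz inequality [4, Theorem 6.4], one such function on a compact set is bounded by a multiple of a positive power of the other. This gives Assumption 1. □

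## 5 An example and two lower bounds

The first example shows that the theorems apply even when nonoptimal local minimizers of the residual accumulate at the solution.

**Example 5.1.** Let $g\ge0$ be a $C^\infty$ function with $g(0)=0$ that equals a positive constant on each of a sequence of open intervals shrinking to $0$. For an integer $\mu\ge1$, take

$$F(u,v,w)=\big((v-g(u))^\mu,\ \min\{v,w\}^\mu\big),\qquad\Omega=\{(u,v,w)\mid0\le w\le2v\}.$$

The solutions are the points $(u,g(u),0)$. Since $w\le2\min\{v,w\}$ on $\Omega$, Assumption 1 holds at the origin with $\omega=2$ and $q=1/\mu$. The points $(0,v,0)$ show that no larger exponent works.

If $g\equiv c>0$ near $u$, then $f=\max\{|v-c|,v\}^\mu\ge(c/2)^\mu$ near $(u,c/2,c)$. This point is therefore a local minimizer of $f$ that does not solve (1). The globalized algorithm of [3] stops when started there, even for $\mu=1$; condition (A) fails in this example. Theorem 4.4 applies with $s=3\mu$ on a whole neighborhood of the origin in $\Omega$.

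In Theorem 4.2, the radius of convergence and the cost of halving the residual depend only on the constants and dimensions of the problem. The next result identifies two requirements for such a guarantee. Its proof is a resisting-oracle argument in the style of [18].

**Proposition 5.2.** *Let $s<\nu\le s+1$, $\Omega=[0,1]$ and $x^0=0$. Consider a deterministic method in one of the following situations.*

- *(a) $q\nu<1$, and a query returns all derivatives of all selections at one point. Put $\beta:=1/\nu-q$.*
- *(b) $q<1$, and a query returns all derivatives of the active selections only. Put $\beta:=1-q$.*

*For every small $\lambda>0$ there is a mapping $F:\mathbb R\to\mathbb R^2$, with at most six $C^\infty$ selections, such that:*

- *Assumptions 1 and 2 hold on all of $\Omega$, with $\omega,K,L$ independent of $\lambda$ and of the method;*
- *$f(x^0)=\lambda$ and $\operatorname{dist}(x^0,Z)\le\lambda^q$;*
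- *the first $\lfloor\lambda^{-\beta}/3\rfloor-1$ points queried by the method all satisfy $f\ge\lambda$.*

*In case (b), the selections are affine.*

*Proof.* Put $w:=\lambda^{q+\beta}$. The interval $(0,\lambda^q]$ contains $\lfloor\lambda^{-\beta}/3\rfloor$ disjoint closed intervals of length $2w$. Answer the queries according to the mapping $(\lambda,\max\{x-\lambda^q,0\})$. The first $\lfloor\lambda^{-\beta}/3\rfloor-1$ queries miss one of the intervals, say $I=[z-w,z+w]$.

Fix an even $C^\infty$ function $b$ supported in $[-1,1]$, with $b(0)=1$ and $b'<0$ on $(0,1)$. Set $F(x):=(\varphi(x),\max\{x-\lambda^q,0\})$, where

$$\varphi(x):=\lambda-2\lambda\,b\Big(\frac{x-z}{w}\Big)\ \text{ in case (a)},\qquad\varphi(x):=\min\{\lambda,|x-z|\}\ \text{ in case (b)}.$$

Outside $I$, the answers for $F$ are the ones already given. The method therefore makes the same queries on $F$, and $f\ge\lambda$ at each of them.

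We have $\emptyset\ne Z\subset I$ and $f\le1$ on $\Omega$. For $x\in\Omega\setminus I$,

$$\operatorname{dist}(x,Z)\le\lambda^q+\max\{x-\lambda^q,0\}\le2f(x)^q.$$

For $x\in I$, we have $f(x)=|\varphi(x)|\le\lambda$. The zeros of $1-2b$ are simple, so in both cases there is a constant $C$, independent of $\lambda$, with

$$\operatorname{dist}(x,Z)\le Cw\,f(x)/\lambda\le C\lambda^q\big(f(x)/\lambda\big)^q=Cf(x)^q.$$

This proves Assumption 1.

In case (b), Assumption 2 holds with $K=0$, and $L=1$. In case (a), $w=\lambda^{1/\nu}$. The $(\nu-s)$-Hölder constant of $\varphi^{(s)}$ is then a fixed multiple of $\lambda w^{-\nu}=1$, and $|\varphi'|=O(\lambda^{1-1/\nu})$. Hence $K$ and $L$ are independent of $\lambda$. □

Thus, for guarantees uniform in the constants, the condition $q\nu>1$ cannot be relaxed to any value $q\nu<1$. Moreover, when $q<1$, a method for general piecewise smooth mappings must look at inactive selections. The borderline case $q\nu=1$ is not decided here.

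## 6 Conclusions and Remarks

For piecewise $C^\infty$ equations over polyhedra, Hölder metric subregularity of any order $q$ is sufficient for local quadratic convergence of Algorithm 2, provided the model degree is at least $3/q$. No condition on the arrangement of the pieces is needed. Apart from a bounded number of searches, the subproblems are linear programs. With finite smoothness, the attainable range is $q\nu>1$, up to the borderline case.

The method uses more information than that of [3], and we do not claim that it is faster in practice. The searches can be exponentially expensive in the dimension. Algorithm 1 forms very many minors and uses derivatives of order up to a multiple of $ns$. We have carried out no numerical experiments. Natural next steps are to build the deflated system more economically, and to find classes of complementarity problems for which the searches can be dropped.
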